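\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gFIC}{\mathrm{gFIC}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Factorized Information Criterion without Laplace's Method:
A Short Proof of Asymptotic Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized factorized information criterion (gFIC) approximates the
marginal log-likelihood of a latent variable model. The main theorem of
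Hayashi, Maeda, and Fujimaki states that its error is bounded, whether or
not the posterior of the latent variables is degenerated. This paper gives
a short, elementary proof. First, we replace Laplace's method by two
inequalities for a convex function. Second, we settle the degenerated case
by comparing two integrals, so that neither the posterior nor its entropy
has to be approximated. Third, we clarify the hypotheses. Under its five
numbered assumptions alone the theorem is false, and the original proof
relies on two further conditions. We use both in a weaker form and show
that neither can be dropped.
\end{abstract}

\section{Introduction}

Bayesian selection of the dimension $K$ of a latent variable model (LVM)
rests on the marginal likelihood $p(X\mid K)$ of the observations
$X=(x_1,\dots,x_N)$. The classical approximation of \citet{schwarz78} can
fail here, because the parameters need not be identifiable from $X$. The
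factorized information criterion (FIC), introduced for mixture models (MMs)
and hidden Markov models \citep{fujimaki12a,fujimaki12b}, avoids this
problem by integrating out the parameters while the latent variables
$Z=(z_1,\dots,z_N)$ are held fixed.

\citet{hayashi15}, henceforth HMF, extended FIC to general LVMs. With
$q_K(Z)=p(Z\mid X,K)$, their criterion is
\begin{align}
\gFIC(K)&=\E_{q_K}[\cL(Z,K)]+H(q_K)
         =\E_{q_K}[\cL(Z,K)-\log q_K(Z)],\label{eq:gfic}\\
\cL(Z,K)&=\log p(X,Z\mid\hat\Pi,K)-\frac12\log|F_{\hat\Xi}|
          -\frac{D_\Pi}{2}\log N.\notag
\end{align}
Here $H$ is the entropy, $\hat\Pi$ is the maximum joint-likelihood estimator
(MJLE) of the $D_\Pi$-dimensional parameter, and $F_{\hat\Xi}$ is a block of
the normalized Hessian at $\hat\Pi$. Their main theorem is that
$\log p(X\mid K)=\gFIC(K')+O(1)$, where $K'\le K$ is the number of
components that the posterior uses. Their proof quotes Laplace's expansion,
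derives from it an asymptotic form of the posterior, and then compares the
expectations and entropies of the models $K$ and $K'$.

We show that these steps can be avoided. To get an $O(1)$ error in the
logarithm, it is enough to know each integral up to a constant factor.
Concavity supplies this for the integral over $\Pi$, and a constant factor
survives the integral over $Z$. The complete proof is
Section~\ref{sec:main}. It uses only Taylor's theorem, convexity, and Bayes'
rule, and it gives a bound for finite $N$.

Our conclusion is exactly that of HMF. It covers the degenerated case and
does not require the model to contain the true distribution. The hypotheses
need one qualification: the theorem is false if it is read as a consequence
of HMF's five numbered assumptions only (Proposition~\ref{pro:counter}).
What we prove is the theorem under those assumptions and weakened versions
of two conditions that HMF use in the course of their argument.

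\section{LVMs and Assumptions}\label{sec:setting}

The model $K$ has a parameter $\Pi=(\Theta,\Xi)$, made of a global part
$\Theta$ and a local part $\Xi$, in a convex set
$\cP_K\subset\mathbb{R}^{D_\Pi}$ of positive volume. The joint
log-likelihood is twice differentiable in $\Pi$. Put
\[
F_\Pi=-\frac1N\nabla_\Pi^2\log p(X,Z\mid\Pi,K),
\]
and let $F_\Xi$ be its principal submatrix for $\Xi$. Integrals over $Z$ are
sums when $Z$ is discrete. The data are an arbitrary fixed sequence for
which the marginal likelihoods are positive and finite. We write $a\asymp b$
if $a/b$ lies between two positive constants that do not depend on $N$, $Z$,
or $\Pi$.

As in HMF's argument, $F_{\hat\Pi}$ is taken to be positive semidefinite,
which is automatic at an interior maximum or under concavity. We call $Z$
\emph{degenerated} if $F_{\hat\Pi}$ is singular.\footnote{HMF's definition
also mentions multiple MJLEs, but their argument identifies non-degeneration
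with positive definiteness.} For a distribution $q$ of $Z$, $\kappa(q)\le K$
is the rank of $\E_q[F_{\hat\Pi}]$, counted in components. We need only one
property of it: if $\kappa(q)<K$, then $\E_q[F_{\hat\Pi}]$ is singular.
Throughout, $K'=\kappa(q_K)$.

The numbered assumptions of HMF are the following.
\begin{description}
\item[A1] If $K'<K$, there is a continuous onto map
$(Z,\Pi)\mapsto(TZ,S_Z\Pi)$, defined for $Z$ in the degenerated set $\cD$ of
the model $K$, such that $TZ$ is not degenerated and
\[
p(X,Z\mid\Pi,K)=p(X,TZ\mid S_Z\Pi,K').
\]
\item[A2] The pairs $(x_n,z_n)$ are independent given $\Pi$.
\item[A3] The prior does not depend on $N$.
\item[A4] The parameter space is compact, and the prior density is
continuous and strictly positive on it.
\item[A5] If $Z$ is not degenerated, the joint log-likelihood is concave in
$\Pi$ and $|F_{\hat\Pi}|<\infty$.
\end{description}
We have stated A3 and A4 in the form in which HMF invoke them, in their
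Section~3.2 and appendix. Together they give $p(\Pi\mid K)\asymp1$ in every
model. We will not need A2.

The first of the two further conditions concerns the scale of the
log-likelihood $\ell(\Pi)=\log p(X,Z\mid\Pi,K')$ near its maximum.

\begin{definition}
In the model $K'$, let $\rho=\rho(Z)\in[1,\infty]$ be the least number such
that $\|\nabla\ell(\hat\Pi)\|\le\rho\sqrt N$ and
\[
\rho^{-1}I\preceq F_\Pi\preceq\rho I
\quad\text{for all $\Pi\in\cP_{K'}$ with $\|\Pi-\hat\Pi\|\le N^{-1/2}$.}
\]
\end{definition}
The gradient requirement is void when the MJLE is interior. The two
conditions are:
\begin{description}
\item[B1] $\E_{q_{K'}}[\log\rho]=O(1)$.
\item[B2] If $K'<K$, the map in A1 changes measures by bounded factors. That
is, the image of the prior under $S_Z$ has a density $\tilde p_Z\asymp1$ on
$\cP_{K'}$, and the image of $\mathrm{d}Z$ on $\cD$ under $T$ has a density
$J$, with $J\asymp1$ wherever $q_{K'}>0$.
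\end{description}
Section~\ref{sec:original} locates both in the original proof.

\subsection{Examples}\label{sec:examples}

\paragraph{A symmetric mixture}
Let $x_n\sim\cN(z_n\xi,I)$, where $z_n=\pm1$ with equal probability and
$\|\xi\|\le R$. Then $F_\xi=I$. If $N^{-1}\sum_n\|x_n\|\le R$, the MJLE is
the stationary point $N^{-1}\sum_nz_nx_n$, so $\rho=1$ for every $Z$. This
holds although the model for $X$ alone is singular at $\xi=0$.

\paragraph{BPCA}
In Bayesian principal component analysis \citep{bishop98},
$z_n\sim\cN(0,I_K)$ and $x_n\sim\cN(Wz_n,I)$. We fix the noise variance so
that A5 holds. The matrix $F_W$ is block diagonal with blocks $Z^\top Z/N$,
so $\rho$ is unbounded in $Z$. The averaged condition B1 nevertheless holds,
even for overfitted or misspecified models.

\begin{proposition}\label{pro:bpca}
In BPCA, let $\cP_K=\{W:\|W\|_{\mathrm F}\le R\}$, with a prior satisfying A3
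and A4. Suppose $X^\top X/N\to S$ and $\tr S<R^2$. Then $K'=K$ for $N\ge K$,
and B1 holds.
\end{proposition}

Propositions~\ref{pro:bpca} and~\ref{pro:counter} are proved in the appendix.
The main proof uses neither.

\section{Accuracy of gFIC}\label{sec:main}

Let $d$ be the parameter dimension of the model $K'$.

\begin{theorem}\label{thm:main}
Assume A1, A3--A5, and B2, and let $K'=\kappa(p(Z\mid X,K))$. There is a
constant $C$ such that, for every $N$ at which the right-hand side is finite,
\begin{equation}\label{eq:bound}
\bigl|\log p(X\mid K)-\gFIC(K')\bigr|
\le\frac{3d}{2}\,\E_{q_{K'}}[\log\rho]+C.
\end{equation}
In particular, under B1,
\[
\log p(X\mid K)=\gFIC(K')+O(1).
\]
\end{theorem}

Since $K'$ takes finitely many values, constants may depend on it. We first
work inside the model $K'$.

\subsection{Non-degenerated Cases}

\begin{lemma}\label{lem:convex}
If $\rho(Z)<\infty$, then
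$|\log p(X,Z\mid K')-\cL(Z,K')|\le\frac{3d}{2}\log\rho+C_0$, where $C_0$
depends only on $\cP=\cP_{K'}$ and the prior.
\end{lemma}

\begin{proof}
On $U=\sqrt N(\cP-\hat\Pi)$ define
$f(u)=\ell(\hat\Pi)-\ell(\hat\Pi+u/\sqrt N)$. The prior is $\asymp1$, so
\begin{equation}\label{eq:rescale}
p(X,Z\mid K')\asymp e^{\ell(\hat\Pi)}N^{-d/2}\int_Ue^{-f}
=e^{\cL(Z,K')}\,|F_{\hat\Xi}|^{1/2}\int_Ue^{-f}.
\end{equation}
As $\rho<\infty$, $Z$ is not degenerated, and $f$ is convex by A5. Its
minimum is $f(0)=0$, so $0\le\nabla f(0)^\top u\le\rho\|u\|$ on $U$. Its
Hessian at $u$ is $F_{\hat\Pi+u/\sqrt N}$. Taylor's theorem therefore gives
\begin{equation}\label{eq:taylor}
\frac{\|u\|^2}{2\rho}\le f(u)\le2\rho\|u\|
\qquad(u\in U,\ \|u\|\le1).
\end{equation}

If $\|u\|\ge1$, convexity and \eqref{eq:taylor} give
$f(u)\ge\|u\|f(u/\|u\|)\ge\|u\|/(2\rho)$. Since $f\ge0$, it follows that
$f(u)\ge\|u\|/(2\rho)-1$ on all of $U$.

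Next let $r=\max(1,\operatorname{diam}\cP)$. The set $(\cP-\hat\Pi)/(r\rho)$
is a contraction of $U$ toward $0$, so it lies in $U$. Its points have norm
at most $1/\rho$, so $f\le2$ on it by \eqref{eq:taylor}. These two bounds on
$f$ yield
\[
\rho^{-d}\,\frac{\operatorname{vol}\cP}{e^2r^d}
\;\le\;\int_Ue^{-f}\;\le\;
\rho^{d}\int_{\mathbb{R}^d}e^{1-\|v\|/2}\dd v .
\]
Finally, $\rho^{-d}\le|F_{\hat\Xi}|\le\rho^d$, because the eigenvalues of a
principal submatrix of $F_{\hat\Pi}$ lie in $[\rho^{-1},\rho]$. Take
logarithms in \eqref{eq:rescale}.
\end{proof}

Substituting Bayes' rule $q_{K'}(Z)=p(X,Z\mid K')/p(X\mid K')$ into
\eqref{eq:gfic} gives the identity
\begin{equation}\label{eq:identity}
\log p(X\mid K')-\gFIC(K')
=\E_{q_{K'}}\bigl[\log p(X,Z\mid K')-\cL(Z,K')\bigr].
\end{equation}
With Lemma~\ref{lem:convex}, this settles the case $K'=K$.

\subsection{Degenerated Cases}

\begin{lemma}\label{lem:compare}
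If $K'<K$, then $p(X\mid K)\asymp p(X\mid K')$.
\end{lemma}

\begin{proof}
Some $v\ne0$ satisfies $\E_{q_K}[v^\top F_{\hat\Pi}v]=0$. The integrand is
nonnegative, so it vanishes almost surely, and $q_K(\cD)=1$. For $Z\in\cD$,
A1 and B2 give
\[
p(X,Z\mid K)=\int p(X,TZ\mid\tilde\Pi,K')\,\tilde p_Z(\tilde\Pi)\dd\tilde\Pi
\asymp p(X,TZ\mid K'),
\]
because $\tilde p_Z$ and the prior of the model $K'$ are both $\asymp1$.
Integrating over $\cD$,
\[
p(X\mid K)\asymp\int_\cD p(X,TZ\mid K')\dd Z
=\int p(X,\tilde Z\mid K')J(\tilde Z)\dd\tilde Z\asymp p(X\mid K').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:convex} and \eqref{eq:identity} give \eqref{eq:bound} with
$p(X\mid K')$ in place of $p(X\mid K)$. By Lemma~\ref{lem:compare},
exchanging the two alters only the constant.
\end{proof}

The same argument applies when the posterior is restricted to a set $G$.

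\begin{corollary}\label{cor:restrict}
Let $q_{K'}(G)\asymp1$ and $q=q_{K'}(\cdot\mid G)$. If B1 is replaced by
$\E_q[\log\rho]=O(1)$, then $\log p(X\mid K)=\E_q[\cL(Z,K')]+H(q)+O(1)$.
\end{corollary}

\begin{proof}
On $G$ we have $\log q=\log q_{K'}-\log q_{K'}(G)$. Hence
\eqref{eq:identity} holds with $q$ in place of $q_{K'}$ on both sides, up to
the bounded term $\log q_{K'}(G)$. Apply the two lemmas.
\end{proof}

\section{Relationship with the Original Proof}\label{sec:original}

\paragraph{Steps removed}
We keep two ingredients of HMF: the variational identity behind
\eqref{eq:identity}, and the change of variables through A1. Their Laplace
expansion \citep{tierney86}, with relative error $O(N^{-1})$, needs more
smoothness than A1--A5 provide. Lemma~\ref{lem:convex} replaces it and uses
two derivatives. Their proposition on the asymptotic posterior and their
comparison of expectations and entropies disappear altogether. The reason is
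a reversal of order. HMF obtain the statement of Lemma~\ref{lem:compare} as a
corollary of the theorem, whereas we prove it directly, so only one posterior
ever enters an entropy.

\paragraph{Where HMF use B1 and B2}
In their Section~3.1, HMF take $Z$ to be almost surely non-degenerated,
apply the Laplace formula for an interior maximum, and treat $F_\Pi$ as
having constant magnitude. Their appendix also uses $\log|F_\Pi|=O(1)$. These
estimates are integrated over $Z$ as if uniform. A positive semidefinite
matrix with norm at most $M$ and determinant at least $c$ has all its
eigenvalues in $[cM^{1-d},M]$. Thus $\rho$ is bounded under their
conventions, which implies B1.

In their Section~3.2 and appendix, HMF treat the transformed prior as a
positive density with an $O(1)$ logarithm. They also identify integrals over
$Z$ with integrals over $TZ$, and the corresponding entropies, which amounts
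to $J=1$. This implies B2.

\paragraph{Why the conditions are needed}
No part of B1 or B2 that we distinguish below follows from the numbered
assumptions.

\begin{proposition}\label{pro:counter}
Let $\Delta_N=\log p(X\mid K)-\gFIC(K')$. There are models and data
satisfying A1--A5 for which
\begin{enumerate}
\item[(a)] B2 holds, the MJLE is on the boundary, and
$\Delta_N=-\frac12\log N+O(1)$;
\item[(b)] B2 holds, the MJLE is interior but $F_{\hat\Pi}\to0$, and
$\Delta_N=-\frac14\log N+O(1)$;
\item[(c)] B1 holds and $J=1$, but $\Delta_N=\frac13\log N+O(1)$;
\item[(d)] B1 holds and $\tilde p_Z\asymp1$, but $\Delta_N/N$ has a positive
limit.
\end{enumerate}
\end{proposition}

Ordinary MMs show the same need for care. Take $K\ge2$ Gaussian components
with identity covariance, and let $N\ge K$. Every allocation has positive
posterior probability, so $K'=K$. An allocation with an empty component has
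$|F_{\hat\Xi}|=0$, so \eqref{eq:gfic} equals $+\infty$. No proof can cover
this case unless the criterion is modified.

Corollary~\ref{cor:restrict} gives one modification. Suppose the data lie in
the convex set of permitted means, and let $G$ consist of the allocations
that give each component at least $\varepsilon N$ points. On $G$ the MJLE is
stationary and its weights are at least $\varepsilon$, so $\rho$ is bounded
for large $N$. The corollary then applies whenever
$q_K(G)\asymp1$.\footnote{The log-likelihood is $-\infty$ where a weight
vanishes. This is harmless, since Lemma~\ref{lem:convex} takes derivatives
only within distance $N^{-1/2}$ of the MJLE.}

\section{Related Work}

\paragraph{FIC}
We know of no proof of the general theorem other than HMF's.
\citet{hayashi16} give an analogue for the stochastic block model, again by
Laplace's method. They point out that singular Hessians and endpoint maxima
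invalidate that method, and they treat such configurations separately.

\paragraph{BIC and Convexity}
Bounding a likelihood integral only up to constant factors goes back to
\citet{schwarz78}. Extending a local bound by convexity is a standard device;
see \citet{hjort11}, and \citet{rossell19} for its use with marginal
likelihoods. \citet{bhattacharya20} give non-asymptotic two-sided bounds
under misspecification, assuming posterior concentration.
Lemma~\ref{lem:convex} is an elementary instance of these ideas, arranged so
that the bound is deterministic and can be averaged over $Z$.

\paragraph{Overfitted Models}
Lemma~\ref{lem:compare} is close in spirit to the identities of
\citet{nobile04}, which relate the marginal likelihoods of nested mixtures
through allocations with empty components. Note that $K'$ need not be the
dimension that generated the data. In BPCA it equals $K$
(Proposition~\ref{pro:bpca}). The theorem therefore does not conflict with
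singular learning theory, in which redundant components have a logarithmic
cost. For example, in probabilistic PCA with $D$ observed dimensions, $K_0$
true components, and unknown noise variance, each further component (up to
$K=D-1$) lowers the marginal log-likelihood by
$\frac{D-K_0}{4}\log N+O_p(1)$ \citep[Theorem~4.1]{drton26}.

\section{Conclusion}

The accuracy of gFIC follows from a convexity bound at fixed $Z$, a
comparison of two marginal likelihoods, and Bayes' rule. The argument bounds
the error at finite sample sizes and makes explicit two conditions without
which the theorem fails. Since it does not use independence of the samples,
it also applies to dependent data whenever the remaining assumptions hold.

\begin{thebibliography}{99}

\bibitem[Bhattacharya and Pati(2020)]{bhattacharya20}
A.~Bhattacharya and D.~Pati.
Nonasymptotic Laplace approximation under model misspecification.
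arXiv:2005.07844, 2020.

\bibitem[Bishop(1998)]{bishop98}
C.~M. Bishop. Bayesian PCA.
In \emph{Advances in Neural Information Processing Systems 11}, 1998.

\bibitem[Drton et~al.(2026)]{drton26}
M.~Drton, A.~McCormack, and D.~Windisch.
Asymptotics for model selection in probabilistic principal component
analysis. arXiv:2608.23513, 2026.

\bibitem[Fujimaki and Hayashi(2012)]{fujimaki12b}
R.~Fujimaki and K.~Hayashi.
Factorized asymptotic Bayesian hidden Markov models. In \emph{ICML}, 2012.

\bibitem[Fujimaki and Morinaga(2012)]{fujimaki12a}
R.~Fujimaki and S.~Morinaga.
Factorized asymptotic Bayesian inference for mixture modeling.
In \emph{AISTATS}, 2012.

\bibitem[Hayashi et~al.(2015)]{hayashi15}
K.~Hayashi, S.~Maeda, and R.~Fujimaki.
Rebuilding factorized information criterion: Asymptotically accurate marginal
likelihood. In \emph{ICML}, PMLR 37:1358--1366, 2015.
Section numbers refer to arXiv:1504.05665.

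\bibitem[Hayashi et~al.(2016)]{hayashi16}
K.~Hayashi, T.~Konishi, and T.~Kawamoto.
A tractable fully Bayesian method for the stochastic block model.
arXiv:1602.02256, 2016.

\bibitem[Hjort and Pollard(2011)]{hjort11}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes. arXiv:1107.3806, 2011.

\bibitem[Nobile(2004)]{nobile04}
A.~Nobile.
On the posterior distribution of the number of components in a finite
mixture. \emph{Annals of Statistics}, 32:2044--2073, 2004.

\bibitem[Rossell and Rubio(2019)]{rossell19}
D.~Rossell and F.~J. Rubio.
Additive Bayesian variable selection under censoring and misspecification.
arXiv:1907.13563, 2019.

\bibitem[Schwarz(1978)]{schwarz78}
G.~Schwarz. Estimating the dimension of a model.
\emph{Annals of Statistics}, 6:461--464, 1978.

\bibitem[Tierney and Kadane(1986)]{tierney86}
L.~Tierney and J.~B. Kadane.
Accurate approximations for posterior moments and marginal densities.
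\emph{Journal of the American Statistical Association}, 81:82--86, 1986.

\bibitem[Tipping and Bishop(1999)]{tipping99}
M.~E. Tipping and C.~M. Bishop. Probabilistic principal component analysis.
\emph{Journal of the Royal Statistical Society B}, 61:611--622, 1999.

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{pro:bpca}]
Put $A=Z^\top Z/N$, $B=X^\top Z/N$, and $S_N=X^\top X/N$. The blocks of $F_W$
equal $A$, and $\nabla\ell(W)=N(B-WA)$. To sample from $q_K$, draw $W$ from
its posterior and then draw independently
\[
z_n\sim\cN(\Sigma W^\top x_n,\Sigma),\qquad\Sigma=(I+W^\top W)^{-1}.
\]
For $N\ge K$, $A$ is almost surely positive definite, so $K'=K$.

We first show that $\E\rho=O(\sqrt N)$. By definition,
\[
\rho\le1+\tr A+\tr A^{-1}+\sqrt N\,(\|B\|_{\mathrm F}+R\tr A),
\]
and $\tr A$ and $\|B\|_{\mathrm F}$ have bounded means. Moreover,
$N/(A^{-1})_{kk}$ is the squared distance from column $k$ of $Z$ to the span
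of the other columns. Given $W$ and those columns, column $k$ is Gaussian
with covariance $\sigma^2I_N$, where
$\sigma^{-2}=(\Sigma^{-1})_{kk}\le1+R^2$. The squared distance thus
stochastically dominates $\sigma^2\chi^2_{N-K+1}$. For $N>K+1$ this gives
$\E(A^{-1})_{kk}\le(1+R^2)N/(N-K-1)$, as required.

Next we show that $\Pr(\rho>2)=O(N^{-1})$. Up to an additive constant,
$N^{-1}\log p(X\mid W)$ converges uniformly on $\cP_K$ to
\[
g(W)=-\tfrac12\log|I+WW^\top|-\tfrac12\tr\bigl((I+WW^\top)^{-1}S\bigr).
\]
Since $g\to-\infty$ at infinity, its unconstrained maximizers form a nonempty
compact set $\mathcal M$. As in \citet{tipping99}, the equation $\nabla g=0$
reads $SW\Sigma=W$, that is, $SW=W(I+W^\top W)$. A left singular vector of
such a $W$ with singular value $s>0$ is therefore an eigenvector of $S$ with
eigenvalue $1+s^2$. Hence $\|W\|_{\mathrm F}^2\le\tr S<R^2$, and $\mathcal M$
lies in the interior of $\cP_K$. By uniform convergence and A4, the posterior
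mass outside any fixed neighborhood of $\mathcal M$ is exponentially small.

Given $W$, the entries of $A$ and $B$ have variance $O(N^{-1})$, uniformly on
$\cP_K$, and
\[
\E[A\mid W]=\Sigma+\Sigma W^\top S_NW\Sigma,\qquad\E[B\mid W]=S_NW\Sigma.
\]
At $W\in\mathcal M$ and $S_N=S$, these equal $I$ and $W$. By continuity and
Chebyshev's inequality, $(A,B)$ lies in any fixed neighborhood of
$\{I\}\times\mathcal M$ with probability $1-O(N^{-1})$. In a small enough
neighborhood, $\frac12I\preceq A\preceq2I$ and the stationary point $BA^{-1}$
belongs to $\cP_K$, so $\rho\le2$.

Finally, $\log\rho\le\log N+\rho/N$ gives
\[
\E\log\rho\le\log2+\Pr(\rho>2)\log N+\E\rho/N=O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:counter}]
In each example, the model $k$ has latent variables $z_n$ uniform on
$[-\frac12,\frac12]^k$, one scalar local parameter per component, and no
global parameter. The prior is uniform on $[-1,1]^k$, except in (a).

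In (a) and (b), $K=K'=1$, so A1 and B2 are void. The log-likelihood is
concave and does not involve $Z$, and \eqref{eq:identity} becomes
\[
\Delta_N=\tfrac12\log(NF_{\hat\xi})
+\log\int e^{\ell(\xi)-\ell(\hat\xi)}\dd\xi+O(1).
\]

(a) Let $x_n\sim\cN(\xi,1)$ with $\xi$ uniform on $[0,1]$, and let every
observation be $-1$. Then $\hat\xi=0$ and $F_{\hat\xi}=1$. The integral is
$\int_0^1e^{-N(\xi+\xi^2/2)}\dd\xi\asymp N^{-1}$.

(b) Let $x_n$ have density proportional to $e^{-(x-\xi)^4}$, and let
$X=(1,-1,0,\dots,0)$. Then $\ell(0)-\ell(\xi)=N\xi^4+12\xi^2$. So
$\hat\xi=0$, $NF_{\hat\xi}=24$, and the integral is $\asymp N^{-1/4}$.

In (c) and (d), $K=2$. The likelihood does not involve $\xi_2$ and has
positive curvature in $\xi_1$ at the MJLE. Thus every $Z$ is degenerated and
$K'=1$. The model $1$ has a concave log-likelihood and $\rho=1$. Hence B1
holds, and Lemma~\ref{lem:convex} with \eqref{eq:identity} gives
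$\Delta_N=\log p(X\mid2)-\log p(X\mid1)+O(1)$.

(c) Let $x_n\sim\cN(\xi,1)$ in the model $1$ and $x_n\sim\cN(\xi_1^3,1)$ in
the model $2$, and let $X=(1,0,\dots,0)$. The map $z_n\mapsto z_{n1}$,
$(\xi_1,\xi_2)\mapsto\xi_1^3$ satisfies A1 with $J=1$. We have
\[
\frac{p(X\mid2)}{p(X\mid1)}
=\frac{\int_{-1}^1e^{t^3-Nt^6/2}\dd t}{\int_{-1}^1e^{t-Nt^2/2}\dd t}
\asymp\frac{N^{-1/6}}{N^{-1/2}}=N^{1/3}.
\]

(d) Let $x_n\sim\cN(\xi+z_n,1)$ in the model $1$ and
$x_n\sim\cN(\xi_1+\frac12(z_{n1}+z_{n2}),1)$ in the model $2$, and let $X=0$.
The map $z_n\mapsto\frac12(z_{n1}+z_{n2})$, $(\xi_1,\xi_2)\mapsto\xi_1$
satisfies A1 and sends the uniform prior to the uniform prior. Let $\phi$ be
the standard normal density, and let $u,u'$ be independent and uniform on
$[-\frac12,\frac12]$. Then $p(X\mid k)=\frac12\int_{-1}^1g_k(t)^N\dd t$, where
\[
g_1(t)=\E\,\phi(t+u),\qquad g_2(t)=\E\,\phi\bigl(t+\tfrac12(u+u')\bigr).
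\]
The function $g_1$ is largest at $0$. Since $\phi$ is strictly concave on
$(-1,1)$, we have $g_2(0)>g_1(0)$. Therefore
$\Delta_N/N\to\log(\max g_2/\max g_1)>0$.
\end{proof}

\end{document}
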